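# Simultaneous Selection under Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Vohra (2014) show that steepest ascent solves their simultaneous selection problem when the submodular function that constrains the weights depends only on cardinality. They ask for approximation algorithms in other cases. We study the wider class of functions with gross substitutes, with at most $k$ distinct utilities. Unless NP $\subseteq$ BPP, every polynomial-time algorithm loses a factor $\Omega(\log k/\log\log k)$ on this class, even when all costs are equal. No constant factor is possible unless P = NP.

The best factor on this class is nevertheless polylogarithmic. We give an algorithm that loses only $O(\log^2 k)$, whereas the worst-case factor of steepest ascent is exactly $k$. For general submodular functions and fixed $k$, guaranteeing a factor below $k$ takes exponentially many queries, even to a demand oracle.

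## 1 Introduction

Olszewski and Vohra (2014) study a decision maker who pays for a set of objects and then distributes weights among them. The total weight of any subset $S$ is limited by a submodular function $f(S)$. Her payoff is the weighted sum of the objects' utilities, less their costs. This *simultaneous selection problem* (SSP) extends the college application problem of Chade and Smith (2006). Olszewski and Vohra prove that steepest ascent is optimal when $f(S)$ depends only on $|S|$. They also prove that the general problem is NP-hard, and they leave the design of approximation algorithms open.

Their hardness proof makes all utilities equal. The problem is then to maximize $f$ minus a sum of prices, which we call the *demand problem* of $f$. The demand problem is already very hard to approximate (see Section 5.1). So the question specific to the (SSP) is how much difficulty unequal utilities add when the demand problem is easy.

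The natural class for this question is that of functions with *gross substitutes* (Kelso and Crawford (1982)). These are exactly the functions whose demand problem is solved by steepest ascent at all prices (see Paes Leme (2017)). They include all the functions covered by Olszewski and Vohra's theorem.

We show that no polynomial-time algorithm extends that theorem to this class, even up to a constant factor, unless P = NP. More precisely, with $k$ distinct utilities, a factor $\Omega(\log k/\log\log k)$ is unavoidable unless NP $\subseteq$ BPP (Theorem 2). Both statements hold even under Chade and Smith's assumption of equal costs.

This lower bound cannot be raised beyond a power of $\log k$. For every $f$ with gross substitutes, an ascent algorithm that examines objects of *low* utility first loses a factor $O(\log^2 k)$ (Theorem 1). The worst-case factor of steepest ascent is exactly $k$ (Theorem 3). An easy demand problem does not by itself explain the polylogarithmic guarantee: for general submodular $f$ with a demand oracle, and fixed $k$, the best factor attainable with subexponentially many queries is $k$ (Theorem 4). We do not close the gap between $\log k/\log\log k$ and $\log^2 k$.

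The closest later work that we know is by Agnetis, Leus, Perneel and Salvadori (2025). They prove that Chade and Smith's problem with unequal costs is NP-hard to solve exactly. The function $f$ of that problem generally lacks gross substitutes. Shioura (2009) shows that weighted matroid rank functions have gross substitutes, which implies that steepest ascent solves the (SSP) when $f$ is a matroid rank function. Sviridenko, Vondrák and Ward (2017) and Harshaw, Feldman, Ward and Karbasi (2019) treat general submodular benefits with additive costs. They guarantee about a $1-1/e$ share of the optimal set's benefit, less its entire cost. That quantity can be negative, while our guarantees are shares of the net payoff.

## 2 Simultaneous selection with gross substitutes

Let $N$ be a set of $n$ objects with utilities $w_i\ge 0$ and costs $c_i\ge 0$. Let $f$ be non-decreasing and submodular, with $f(\varnothing)=0$. The (SSP) is to maximize $H(T)=g(T)-\sum_{i\in T}c_i$ over $T\subseteq N$, where

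$$g(T)=\max\Big\{\sum_{i\in T}w_ix_i:\ x\ge 0,\ \sum_{i\in S}x_i\le f(S)\ \ \forall S\subseteq T\Big\}.$$

Denote the maximum of $H$ by $H^*$. An algorithm *achieves factor* $\rho$ if it always returns a set $T$ with $H(T)\ge H^*/\rho$. Objects of zero utility never help, so we assume $w_i>0$.

We write $S+i$ and $S-i$ for adding and removing an object. For any set function $F$ and $i\notin S$, we write $F(i\mid S)=F(S+i)-F(S)$.

The function $f$ has *gross substitutes* if

$$|X|>|Y|\ \Longrightarrow\ f(i\mid X-i)\le f(i\mid Y)\ \text{ for some } i\in X\setminus Y. \tag{GS}$$

This is the only form of the condition that our proofs use, and it is equivalent to Kelso and Crawford's definition. Indeed, their definition is equivalent to M$^\natural$-concavity (Fujishige and Yang (2003)), which implies (GS) (Murota and Shioura (2018)). Conversely, apply (GS) to $X=S+i+j$, with $Y=S$ and with $Y=S+l$. This gives submodularity and the three-object inequality that together characterize gross substitutes (Reijnierse, van Gellekom and Potters (2002)).

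### 2.1 Applying for jobs with a common test score

In Olszewski and Vohra's job search, each employer independently has an opening with probability $\alpha$. Suppose that employers also require different scores on one test, whose result the applicant does not yet know. She meets the requirement of employer $i$ with probability $p_i$. The probability of at least one offer from $S$ is then

$$f(S)=\int_0^1\Big[1-(1-\alpha)^{|\{i\in S:\ p_i\ge x\}|}\Big]dx,$$

and $g(S)$ is the expected utility of her best offer.

This $f$ no longer depends on $|S|$ alone. It is a sum of concave functions of the numbers of objects in nested sets, and such sums have gross substitutes (Murota (2003)). For $\alpha=1$ we get $f(S)=\max_{i\in S}p_i$, the common-score model of Ali and Shorrer (2025).

### 2.2 Levels, and a counting lemma

Let

$$u(S)=f(S)-\sum_{i\in S}c_i/w_i .$$

Then $u$ is submodular, and it satisfies (GS) if $f$ does. Fix an ordering of $N$ by non-increasing utility, and let $T^{i}$ be the set of elements of $T$ that precede $i$. The greedy solution of the linear program defining $g(T)$ is $x_i=f(i\mid T^i)$. Hence

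$$H(T)=\sum_{i\in T}w_i\,u(i\mid T^i). \tag{1}$$

Suppose that all utilities belong to a list $v_1>\dots>v_k>0$. The objects of utility $v_t$ form *level* $t$, which may be empty. Let $T_t$ and $T_{\le t}$ be the parts of $T$ in level $t$ and in levels $1,\dots,t$. Put $v_{k+1}=0$ and $\lambda_t=v_t-v_{t+1}>0$. Grouping the terms of (1) by level gives

$$H(T)=\sum_{t=1}^k v_t\big[u(T_{\le t})-u(T_{\le t-1})\big]=\sum_{t=1}^k\lambda_t\,u(T_{\le t}). \tag{2}$$

In particular, $H$ is submodular. For an object $i\notin S$ of level $\ell$,

$$H(i\mid S)=\sum_{t\ge \ell}\lambda_t\,u(i\mid S_{\le t}). \tag{3}$$

**Lemma 1** *Suppose that $f$ has gross substitutes, and let $O,S\subseteq N$.*

*(a) At most $|S\setminus O|$ objects $o\in O\setminus S$ satisfy $u(o\mid O-o)>u(o\mid S)$.*

*(b) At most $k|S|$ objects $o\in O$ either belong to $S$ or satisfy $H(o\mid O-o)>H(o\mid S)$.*

**Proof.** (a) Let $Z$ be the set of these objects, and let $X=Z\cup(O\cap S)$. If $|Z|>|S\setminus O|$, then $|X|>|S|$. By (GS) and submodularity, some $o\in Z$ then satisfies
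$$u(o\mid S)\ge u(o\mid X-o)\ge u(o\mid O-o),$$
a contradiction.

(b) By (3), each such object outside $S$ belongs to $O_{\le t}$ and satisfies $u(o\mid O_{\le t}-o)>u(o\mid S_{\le t})$ for some $t$. By (a), each $t$ accounts for at most $|S\setminus O|$ objects. The total is at most $|S\cap O|+k|S\setminus O|\le k|S|$. ∎

## 3 A polylogarithmic guarantee for threshold ascent

Let $k\ge2$, $L=\lceil\log_2k\rceil$ and $\Gamma=4^L\ge k^2$.

A *sweep with threshold $\delta$* enlarges a current set as follows. It examines each object outside the set once, beginning with level $k$ and ending with level 1. It adds the object if this raises $H$ by at least $\delta$.

The algorithm, which we call *threshold ascent*, has three steps.

1. Round each $w_i$ down to an integer power of 2, and rescale $c_i$ so that $c_i/w_i$ is unchanged. Step 2 works with this rounded instance.

2. Let $M=\max_iH(\{i\})$. If $M\le0$, return $\varnothing$. Otherwise let $\delta_r=2^{-r}M$ for $r=0,\dots,\lceil\log_2(4n)\rceil$. Make one *run* for each residue modulo $2L$. A run starts from the empty set and sweeps, in decreasing order, with the thresholds $\delta_r$ whose index has that residue. Let $T$ be the best of the $2L$ resulting sets.

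3. *Prune* $T$: delete simultaneously all $i$ with $u(i\mid T^i)<0$. Return what remains.

The algorithm evaluates $H$ only $O(n\log n)$ times, and each evaluation takes $k$ values of $f$.

**Theorem 1** *If $f$ has gross substitutes and the utilities take at most $k\ge2$ values, then threshold ascent achieves factor $256\lceil\log_2k\rceil^2$.*

To see why the direction of the sweep matters, note that Lemma 1(a) lets a selected object spoil one optimal object in each of the $k$ terms of (2). Section 5 gives an example in which a single object of high utility does just that.

When a sweep reaches an object of level $\ell$, however, the only objects added in this sweep that affect the $t$-th term of (3) lie in levels $\ell,\dots,t$. We will cover all such intervals by windows, so that each level lies in $O(\log k)$ windows, and apply Lemma 1(a) once per window. Objects from earlier sweeps may do much more damage. They can pay for it, because their thresholds were at least $k^2$ times higher.

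**Lemma 2** *Suppose that $f$ has gross substitutes and $v_{t+1}\le v_t/2$ for all $t$. Suppose that a sweep with threshold $\delta>0$ starts from a set $A$ such that $H(i\mid A)<\Gamma\delta$ for all $i\notin A$, and that it adds the set $B$. If $O$ maximizes $H(O)-2\delta|O|$, then*
$$|O|\le 2k^2|A|+13L|B|.$$

**Proof.** For $o\in O$ of level $\ell$ and $t\ge\ell$, let $a_t(o)=u(o\mid O_{\le t}-o)$. This is non-increasing in $t$. By (3) and the choice of $O$,

$$\sum_{t\ge\ell}\lambda_ta_t(o)=H(o\mid O-o)\ge2\delta. \tag{4}$$

We count two kinds of exceptional objects, and then show that all other objects of $O$ belong to $A\cup B$.

*Large objects.* Call $o\in O$ of level $\ell$ *large* if $v_\ell a_\ell(o)\ge\Gamma\delta$. Let $X$ be the set of large objects of level $\ell$. Each $o\in X\setminus A$ satisfies
$$H(o\mid X-o)=v_\ell\,u(o\mid X-o)\ge v_\ell a_\ell(o)\ge\Gamma\delta>H(o\mid A).$$
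By Lemma 1(b), $|X|\le k|A|$. So there are at most $k^2|A|$ large objects in all.

*Blocked objects.* Let $h=3L+1$, so that $2^h\ge2k\Gamma$. For $\mu\in\{1,\dots,k\}$, let $d(\mu)$ be the largest power of 2 dividing $\mu$, and define the window
$$W_\mu=\{t:\ |t-\mu|<d(\mu)+h\}.$$
Let $S^\mu$ consist of $A$ and of the objects of $B$ whose levels lie in $W_\mu$. Call $o\in O\setminus(A\cup B)$ *blocked* if, for some $\mu$, we have $o\in O_{\le\mu}$ and $a_\mu(o)>u(o\mid S^\mu)$.

By Lemma 1(a), applied to $O_{\le\mu}$ and $S^\mu$, each $\mu$ accounts for at most $|S^\mu|$ blocked objects. The numbers $\mu$ with $d(\mu)=d$ are spaced $2d$ apart, so a given level lies in at most $2+h/d$ of their windows. Summing over the powers of two $d\le k$, it lies in at most $2(L+1)+2h=8L+4$ windows. So there are at most $k|A|+(8L+4)|B|$ blocked objects.

*The remaining objects.* Suppose that $o\in O\setminus(A\cup B)$, of level $\ell$, is neither large nor blocked. Write $a_t=a_t(o)$. By (4), $a_\ell>0$, and for every $\mu\ge\ell$,
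$$0<\sum_{t\ge\ell}\lambda_ta_t\le v_\ell a_\ell+v_\mu a_\mu<\Gamma\delta+v_\mu a_\mu .$$
Therefore
$$-\Gamma\delta/v_\mu<a_\mu<\Gamma\delta/v_\ell\qquad\text{for all }\mu\ge\ell. \tag{5}$$

When the sweep examined $o$, the current set was $A\cup B'$, where $B'\subseteq B$ lies in levels $\ell,\dots,k$. For $t\ge\ell$, let $b_t=u(o\mid (A\cup B')_{\le t})$. If $\mu\ge\ell$ and $\{\ell,\dots,t\}\subseteq W_\mu$, then $(A\cup B')_{\le t}\subseteq S^\mu$. Since $o$ is not blocked, we then have
$$b_t\ge u(o\mid S^\mu)\ge a_\mu. \tag{6}$$

**Case 1:** $t<\ell+h$.

We may take $\mu=t$ in (6). Hence $b_t\ge a_t$.

**Case 2:** $t\ge\ell+h$.

Choose $\mu\in\{\ell,\dots,t-h\}$ with the largest $d=d(\mu)$. Both $\mu-d$ and $\mu+d$ are divisible by $2d$, so $\mu-d<\ell$ and $\mu+d>t-h$. Thus $\{\ell,\dots,t\}\subseteq W_\mu$. By (5), (6) and $\lambda_t\le v_t$,
$$\lambda_t(a_t-b_t)\le v_t\Big(\frac{\Gamma\delta}{v_\ell}+\frac{\Gamma\delta}{v_\mu}\Big)\le\frac{2\Gamma\delta}{2^h}\le\frac\delta k .$$

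Summing over $t$ and using (4), we obtain
$$H(o\mid A\cup B')=\sum_{t\ge\ell}\lambda_tb_t\ge2\delta-\delta=\delta .$$
So the sweep added $o$, a contradiction.

Every object of $O$ is therefore large, blocked, or in $A\cup B$. Hence
$$|O|\le(k^2+k+1)|A|+(8L+5)|B|\le2k^2|A|+13L|B|.\qquad∎$$

**Proof of Theorem 1.** We first account for Steps 1 and 3. Let $H'$ be the objective after rounding. Formula (1) holds for $H$ and $H'$ with the same $u$ and the same ordering.

Pruning removes the negative terms of (1) and, by submodularity, does not decrease the others. So it decreases neither $H$ nor $H'$. All terms of a pruned set are nonnegative, so $H'\le H\le2H'$ on pruned sets. It follows that $\max H'\ge H^*/2$, and that the returned set has $H$-value at least $H'(T)$.

It remains to show that Step 2 achieves factor $128L^2$ on the rounded instance, whose objective we now call $H$. After appending empty levels if necessary, this instance has $k$ levels with $v_{t+1}\le v_t/2$. Submodularity gives $H(S)\le M|S|$ for all $S$, which settles the case $M\le0$.

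Let $M>0$. Define $\Phi(\delta)=\max_S\{H(S)-\delta|S|\}$, and let $O^r$ attain $\Phi(2\delta_r)$. Then
$$\Phi(2\delta_r)-\Phi(4\delta_r)\le2\delta_r|O^r|.$$
We have $\Phi(4\delta_0)=0$. For the last index $r$, we have $\Phi(2\delta_r)\ge H^*-M/2\ge H^*/2$. Summing over $r$ gives
$$H^*\le4\sum_r\delta_r|O^r|. \tag{7}$$

Let the sweep with threshold $\delta_r$ start from $A^r$ and add $B^r$. It satisfies the hypothesis of Lemma 2. For the first sweep of a run, this is because $M<\Gamma\delta_r$. For a later sweep, every object outside $A^r$ was rejected at threshold $\Gamma\delta_r$, and its marginal value has not increased since.

Fix a run, and let $V=\sum\delta_r|B^r|$, summed over that run. The final set of the run has value at least $V$, so $V\le H(T)$. Its thresholds fall by a factor $\Gamma$ from one sweep to the next, so
$$\sum\delta_r|A^r|\le \frac{V}{\Gamma-1}\le\frac{4V}{3k^2}.$$
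By Lemma 2, the run contributes at most $(8/3+13L)V\le16L\,H(T)$ to the sum in (7). There are $2L$ runs, so $H^*\le128L^2H(T)$. ∎

**Remark** (a) Since $k\le n$ may be assumed, the factor is $O(\log^2n)$ for arbitrary utilities and costs.

(b) Sweeps with decreasing thresholds are a standard device in submodular maximization (Badanidiyuru and Vondrák (2014)). Taking the best residue class is the shifting technique of Hochbaum and Maass (1985). The ingredients particular to the (SSP) are the direction of the sweep and Lemma 2.

## 4 Hardness of approximating the SSP

In *$q$-dimensional matching*, we are given disjoint sets $V_1,\dots,V_q$ and a nonempty set of edges $E\subseteq V_1\times\dots\times V_q$. We seek a largest *matching*, that is, a set of edges no two of which agree in any coordinate. We use two known results.

- Unless P = NP, this problem cannot be approximated in polynomial time within a factor $\Omega(q/\ln q)$ (Hazan, Safra and Schwartz (2006)).
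- Unless NP $\subseteq$ BPP, for every sufficiently large fixed $q$, it cannot be approximated in polynomial time within a factor $q/13$ (Lee, Svensson and Thiery (2024), Theorem 1.1).

**Theorem 2** *Consider instances of the (SSP) in which all costs are equal, and $f$ has gross substitutes and is given explicitly as an additive function minus the cost of a minimum-cost flow.*

*(a) Unless NP $\subseteq$ BPP, for every sufficiently large fixed $k$, no polynomial-time algorithm achieves factor $\dfrac{\ln k}{60\ln\ln k}$ on such instances with at most $k$ distinct utilities.*

*(b) Unless P = NP, no polynomial-time algorithm achieves a constant factor on all such instances.*

The difficulty is that a single flow problem cannot be expected to check all $q$ coordinates of a matching at once. We let the different terms of (2) check them one at a time.

Place a copy of $E$ in every level, and think of the levels as arriving in order. A newly arrived object can reach the sink through a narrow arc. To make room for later levels, it must switch to a route that checks its first coordinate. That route leads to a wider arc. To make room there, it must later switch to a route that checks its second coordinate, and so on. Each arc is much wider than the previous one, so few objects can avoid any check.

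**Proof.** Fix $q\ge2$, and let $K=q^2$ and $k=K^q$. For $j=0,\dots,q$, split the levels $1,\dots,k$ into consecutive *$j$-blocks* of $K^j$ levels each. Let $\tau_j(t)=K^j\lceil t/K^j\rceil$ be the last level of the $j$-block containing $t$.

Take an instance $E$ of $q$-dimensional matching and an integer $b\in\{1,\dots,|E|\}$, which is a guess of the size of a largest matching. The objects are the pairs $(t,e)$ with $1\le t\le k$ and $e\in E$. Thus $n=k|E|$. Let $R=2n+1$ and $C=R^{2k+1}$. Object $(t,e)$ has utility $v_t=R^{-2t}$ and cost $C$.

*The network.* There is a node for each object, and a *gate* $[t,y]$ for each level $t$ and each $y\in V_1\cup\dots\cup V_q$. There are also nodes $z_1,\dots,z_{q+1}$, of which $z_{q+1}$ is the sink. The arcs are as follows, where $j=1,\dots,q$.

| Arc | Capacity | Cost per unit |
|---|---|---|
| $z_j\to z_{j+1}$ | $bK^{j-1}$ | $0$ |
| $[t,y]\to z_{j+1}$, for $y\in V_j$ | $1$ | $0$ |
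| $(t,e)\to z_1$ | $1$ | $0$ |
| $(t,e)\to[t,e_j]$ | $1$ | $R^{2\tau_{j-1}(t)+1}$ |
| $(t,e)\to z_{q+1}$ | $1$ | $C$ |

A *routing* of $S$ is an integral feasible flow that sends one unit from each object of $S$ to the sink. Let $\Lambda(S)$ be the least cost of a routing, and define
$$f(S)=(C+1)\sum_{i\in S}\frac1{w_i}-\Lambda(S).$$
The direct arcs to the sink give $\Lambda(i\mid S)\le C$. So $f$ is non-decreasing, and $f(\varnothing)=0$. For fixed $q$, the instance has polynomial size and $f$ is computable in polynomial time.

*The function $f$ has gross substitutes.* This is the standard exchange argument for flows (see Murota (2003)). Let $x$ and $x'$ be optimal routings of $X$ and $Y$, where $|X|>|Y|$. Decompose $x-x'$ into unit paths and cycles that agree with it in sign on every arc. Since $|X|>|Y|$, one of the paths leads from some $i\in X\setminus Y$ to the sink.

Subtract this path from $x$ and add it to $x'$. On each arc, both new flows lie between $x$ and $x'$. They are therefore routings of $X-i$ and $Y+i$, with the same total cost as before. Hence
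$$\Lambda(X-i)+\Lambda(Y+i)\le\Lambda(X)+\Lambda(Y),$$
which is (GS) for $f$. In particular, $f$ is submodular.

*The objective.* We have $u(S)=\sum_{i\in S}1/w_i-\Lambda(S)$. By (2),
$$H(T)=|T|-\sum_{s=1}^k\lambda_s\Lambda(T_{\le s}),\qquad \tfrac12R^{-2s}\le\lambda_s\le R^{-2s}. \tag{8}$$

Call an arc *cheap at $s$* if its cost is at most $R^{2s-1}$. Any other arc costs at least $R^{2s+1}$. The arc $(t,e)\to[t,e_j]$ is cheap at $s$ exactly when $\tau_{j-1}(t)<s$. The direct arcs from objects to the sink are never cheap.

Call $T$ *admissible* if, for every $s$, the set $T_{\le s}$ has a routing that uses only arcs cheap at $s$. If $T$ is not admissible, then (8) gives $H(T)\le n-R/2<0$. If it is admissible, then $\Lambda(T_{\le s})\le|T|R^{2s-1}$, because each unit pays only on its first arc. In that case
$$|T|/2\le(1-k/R)|T|\le H(T)\le|T|. \tag{9}$$

*A matching $E'$ of size $b$ gives $H^*\ge kb/2$.* By (9), it suffices to show that $T=\{1,\dots,k\}\times E'$ is admissible.

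Fix $s$. Send the objects of level $s$ to $z_1$. For $t<s$, let $j\ge1$ be the least number such that $t$ and $s$ lie in the same $j$-block. Send each $(t,e)\in T$ through the gate $[t,e_j]$ to $z_{j+1}$. Its arc to this gate is cheap at $s$, since $\tau_{j-1}(t)<s$. All units then continue along the nodes $z$ to the sink.

No gate is used twice, since $E'$ is a matching. The arc $z_j\to z_{j+1}$ is used only by levels in the $(j-1)$-block of $s$, so it carries at most $bK^{j-1}$ units. Thus $T$ is admissible.

*An admissible set $T$ gives a matching of size at least $|T|/k-b/q$.* For every $s$, compute a routing of $T_{\le s}$ that uses only arcs cheap at $s$.

Consider a $j$-block with $j\ge1$, its last level $s$, and the routing of $T_{\le s}$. Let $(t,e)\in T$ have its level in this block. It cannot use a gate $[t,e_{j'}]$ with $j'>j$, because $\tau_{j'-1}(t)\ge\tau_j(t)=s$. So either it uses the gate $[t,e_j]$, or it reaches one of $z_1,\dots,z_j$ and then crosses the arc $z_j\to z_{j+1}$. Mark the objects of the block that do the latter. There are at most $bK^{j-1}$ of them.

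Do this for all $j=1,\dots,q$ and all $j$-blocks. The number of marked objects is at most
$$\sum_{j=1}^q\frac{k}{K^j}\,bK^{j-1}=\frac{qkb}{K}=\frac{kb}{q}.$$

Take two unmarked objects $(t,e)$ and $(t,e')$ of $T$. For each $j$, they use the gates $[t,e_j]$ and $[t,e'_j]$ in the same routing, namely the one for $s=\tau_j(t)$. Gates pass only one unit, so $e_j\ne e'_j$. The unmarked objects of each level therefore form a matching. The largest of these $k$ matchings has the claimed size.

*Conclusion.* Suppose that a polynomial-time algorithm achieves factor $\rho$ on these instances. Run it for every $b$, extract a matching from each output of positive value, and keep the largest.

When $b$ is the size of a largest matching, the output $T$ has $H(T)\ge kb/(2\rho)>0$. So $T$ is admissible and $|T|\ge kb/(2\rho)$. We obtain a matching of size at least
$$b\Big(\frac1{2\rho}-\frac1q\Big). \tag{10}$$

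If $\rho\le q/28$, then (10) is at least $13b/q$, which the result of Lee, Svensson and Thiery excludes for large $q$ unless NP $\subseteq$ BPP. Given a large bound $k$ on the number of utilities, take the largest $q$ with $q^{2q}\le k$. Then $q=(\tfrac12+o(1))\ln k/\ln\ln k$, so $q/28\ge\ln k/(60\ln\ln k)$. This proves (a).

If $\rho$ is a constant, then (10) is at least $b/(4\rho)$ for every $q\ge4\rho$. By the result of Hazan, Safra and Schwartz, this implies P = NP, which proves (b). ∎

**Remark** If we give up equal costs, the same bounds hold for functions arbitrarily close to one covered by Olszewski and Vohra's theorem. Fix a rational $\varepsilon\in(0,1)$, and take
$$f(S)=|S|-\frac\varepsilon C\Lambda(S),\qquad c_i=w_i-\frac\varepsilon C>0.$$
Then $f$ is non-decreasing, has gross substitutes, and satisfies $(1-\varepsilon)|S|\le f(S)\le|S|$. The objective is (8) multiplied by $\varepsilon/C$.

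## 5 Suboptimality of steepest ascent

Steepest ascent starts from the empty set and repeatedly adds an object of largest marginal value, as long as this value is nonnegative.

**Theorem 3** *If $f$ has gross substitutes and the utilities take at most $k$ values, then steepest ascent achieves factor $k$. It achieves no smaller factor, even for $k+1$ objects and $f(S)=\max_{i\in S}p_i$.*

The upper bound parallels Korte and Hausmann's (1978) analysis of the greedy algorithm on an intersection of $k$ matroids.

**Proof.** Let $S^0\subset\dots\subset S^m$ be the successive sets of the algorithm. Let $\gamma_j=H(S^j)-H(S^{j-1})\ge0$, and put $\gamma_{m+1}=0$. Then $H(i\mid S^j)\le\gamma_{j+1}$ for all $j\le m$ and all $i\notin S^j$.

Given a nonempty set $O$, let $j=\min\{m,\lceil|O|/k\rceil-1\}$. Then $|O|>k|S^j|$. By Lemma 1(b), some $o\in O\setminus S^j$ satisfies
$$H(o\mid O-o)\le H(o\mid S^j)\le\gamma_{j+1}.$$
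Start from an optimal set and remove such objects one at a time. Each $j<m$ occurs at most $k$ times, so
$$H^*\le k(\gamma_1+\dots+\gamma_m)=kH(S^m).$$

For the lower bound, we may assume $k\ge2$. Let $R\ge2$, and consider the problem of Section 2.1 with $\alpha=1$ and the following employers:

- employers $t=1,\dots,k$, with $p_t=R^{t-k}$, $w_t=R^{k-t}$ and $c_t=0$;
- employer $0$, with $p_0=1$, $w_0=w_1$ and $c_0=w_0-1-1/R$.

Employer 0 alone yields $1+1/R$, and each other employer alone yields 1. So steepest ascent begins with employer 0. This secures the highest utility with certainty, and nothing can add to it. On the other hand,
$$H(\{1,\dots,k\})=1+(k-1)(1-1/R).$$
The ratio of the two payoffs tends to $k$ as $R\to\infty$. ∎

### 5.1 Approximation bounds without gross substitutes

Some assumption on $f$ is needed even when all utilities equal 1. In a graph without isolated vertices, let $f(S)$ count the edges that touch $S$, and let $c_i=\deg(i)-1$. Then $H(S)$ is $|S|$ minus the number of edges inside $S$, so $H^*$ is the independence number. It is NP-hard to approximate this number within $n^{1-\varepsilon}$ (Zuckerman (2007)). This obstacle is known; see Feige, Immorlica, Mirrokni and Nazerzadeh (2009).

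One might hope that Theorem 1 needs only the ability to solve the demand problem. We show that it needs more. A *value query* returns $f(S)$. A *demand query* specifies prices $p$ and returns a maximizer of $f(S)-p(S)$, where $p(S)=\sum_{i\in S}p_i$, with ties broken by a fixed order.

**Theorem 4** *Fix $k\ge2$ and $\varepsilon>0$. Consider the (SSP) with at most $k$ distinct utilities and an arbitrary real-valued, non-decreasing submodular $f$. Factor $k$ can be achieved with $k$ demand queries and $k$ value queries. Any algorithm that achieves factor $k/(1+\varepsilon)$ with probability at least $2/3$ makes $2^{\Omega(n)}$ value and demand queries in the worst case, for infinitely many $n$.*

The proof follows the communication method of Nisan and Segal (2006). We use this result of Bar-Yossef, Jayram, Kumar and Sivakumar (2004). Suppose that $k$ players hold sets $I_1,\dots,I_k\subseteq\{1,\dots,m\}$, which either are pairwise disjoint, or all share one element and are otherwise disjoint. Telling the two cases apart with probability $2/3$ requires broadcasting $\Omega(m/k^2)$ bits.

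**Proof.** One demand query maximizes $H$ over the subsets of a level: use prices $c_i/w_i$ in that level and prohibitive prices elsewhere. Since $H(T)\le\sum_tH(T_t)$, the best level achieves factor $k$.

For the lower bound, let $Q=\lceil4k/\varepsilon\rceil$ and let $s$ be large. Each level consists of $s$ groups of $Q$ objects, so $n=ksQ$. Two independent random sets, each containing one uniformly chosen object from every group, share at most $\varepsilon s/4$ objects in expectation. By the Chernoff and union bounds, there are such sets $D^1,\dots,D^m$, with $m=2^{\Omega(n)}$, any two of which share at most $\varepsilon s/2$ objects.

*The instance.* Let $\theta=1/(k3^{n+1})$. Fix numbers $\xi_T\in[2\theta,3\theta]$, for $T\subseteq N$, which together with 1 are linearly independent over the rationals. Given the players' sets, define for $T\subseteq N_{\le t}$
$$P_t(T)=\begin{cases}0&\text{if }T_t=\varnothing,\\ 3^{|T|}\xi_T&\text{if }T_t\ne\varnothing\text{ and }T\subseteq D^a\text{ for some }a\in I_t,\\ 3^{|T|}(1+\xi_T)&\text{otherwise.}\end{cases}$$

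We have $P_t\ge0$ and $P_t(T+i)\ge2P_t(T)$. Hence $P_t(T+i+j)\ge P_t(T+i)+P_t(T+j)$, and $P_t$ is supermodular. So $\varphi_t(T)=|T_t|-P_t(T)$ is submodular. Player $t$ can announce any value of $\varphi_t$ with one bit.

For large constants $R$ and $C$, independent of the players' sets, let
$$f(T)=C|T|+\sum_tR^t\varphi_t(T_{\le t}),\qquad v_t=R^{-t},\qquad c_i=Cw_i.$$
We choose $R$ below, and then choose $C$ so that $f$ is non-decreasing. Since $\varphi_t$ vanishes on sets that miss level $t$, the first form of (2) gives
$$H(T)=\sum_t\varphi_t(T_{\le t}).$$

*The gap.* If all players hold the index $a$, then $H(D^a)\ge ks-1$.

Suppose instead that their sets are pairwise disjoint, and take any $T$. The $t$-th term of $H(T)$ is at most $|T_t|$. It can be positive only if $T_{\le t}\subseteq D^a$ for some $a\in I_t$. So the last positive term is at most $s$. If there is an earlier positive term, let $t'$ be the last such level. Then $T_{\le t'}$ lies in two sets $D^a$ with different indices, so the earlier positive terms sum to at most $\varepsilon s/2$. Thus $H^*\le(1+\varepsilon/2)s$.

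For large $s$, an algorithm with factor $k/(1+\varepsilon)$ therefore tells the two cases apart. It remains to answer its queries with little communication. A value query takes $k$ bits.

*Demand queries.* Let $\mathcal F_t$ be the family of sets whose last nonempty level is $t$. We claim that there is an $\eta>0$ with the following property: for all players' sets, all $t$ and all $p\in\mathbb R^N$, at most $n+1$ members of $\mathcal F_t$ come within $\eta$ of the maximum of $\varphi_t-p$ over $\mathcal F_t$.

Indeed, the incidence vectors of any $n+2$ members have a rational affine dependence $(\beta_T)$. Fix one with $\sum|\beta_T|=1$. Then
$$\sum\beta_T\big(\varphi_t(T)-p(T)\big)=\sum\beta_T\varphi_t(T).$$
The right side does not depend on $p$, and it is nonzero by the choice of the numbers $\xi_T$. If all $n+2$ sets were within $\eta$ of the maximum, its absolute value would be at most $\eta$, because $\sum\beta_T=0$. Only finitely many such nonzero numbers arise, so a small enough $\eta$ proves the claim.

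Now take a query with prices $p$, and let $p'_i=(p_i-C)/R^t$. On $\mathcal F_t$, the function $(f-p)/R^t$ differs from $\varphi_t-p'$ only by the terms of earlier levels. Choose $R$ so large that this difference is always at most $\eta/2$ in absolute value. Then every maximizer of $f-p$ that lies in $\mathcal F_t$ is among the at most $n+1$ sets that the claim gives for $p'$.

Each player $t$ broadcasts these sets. The players evaluate $f$ on all broadcast sets, compare them with each other and with $\varnothing$, and so answer the query. For fixed $k$, this takes $O(n^2)$ bits. The algorithm must therefore make $\Omega(m/n^2)=2^{\Omega(n)}$ queries. ∎
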